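# Online Conformal Selection with Few Reject-to-Accept Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

When conformal selection is rerun on a growing stream of candidates, it sometimes deselects a candidate it has already chosen. Liu, Xi, Vong and Wei (2025) forbid such *reversals*, but their method selects a vanishing fraction of a long stream. We ask how many reversals are needed to keep up with the offline method. On $T$ i.i.d. candidates, rerunning conformal selection makes $\Theta(T^{3/2})$ expected reversals in the worst case. We propose *Online Conformal Selection with Tapered Hysteresis* (**OCS-TH**). At every timestep it controls the false discovery rate (FDR) at level $q$ and contains the offline selection at level $q/(1+\varepsilon)$. It makes $O(\varepsilon^{-2}\log T)$ expected reversals, uniformly over distributions, predictors and calibration sizes. We prove that this order is optimal among all procedures with these two properties, including those that know the data distribution. With unrandomized $p$-values and $n$ calibration points, the expected number of reversals over an infinite stream is $O(\varepsilon^{-2}\log(n/\varepsilon))$, which is also optimal for large $n$.

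## 1 Introduction

Screening pipelines use a predictive model to decide which compounds to test or which applicants to interview. *Conformal selection* (Jin and Candès 2023) makes these decisions with finite-sample FDR control by applying the Benjamini–Hochberg (BH) procedure to conformal $p$-values.

If candidates arrive one at a time, rerunning this method can undo earlier selections. Liu et al. (2025) counted such reversals in simulations and proposed OCS-ARC, which makes none. In some applications, however, a reversal is expensive but possible:

- A compound can be removed from an assay queue, at the cost of the work already spent on it.
- An invitation to interview can be withdrawn, provided this happens rarely.

Here the natural question is quantitative: *how many reversals does it take to select everything that offline conformal selection selects at a slightly smaller level?*

In this work, we answer the question up to absolute constants. Write $\mathrm{CS}_t(q)$ for the offline selection among the first $t$ candidates. All three procedures below control the FDR at level $q$ at each timestep.

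| Procedure | Selection at time $t$ | Worst-case expected reversals, i.i.d. data |
|---|---|---|
| Rerun conformal selection | $\mathrm{CS}_t(q)$ | $\Theta(T^{3/2})$ |
| OCS-ARC | $o(t)$ candidates | $0$ |
| OCS-TH | contains $\mathrm{CS}_t(q/(1+\varepsilon))$ | $\Theta(\varepsilon^{-2}\log T)$, optimal |

OCS-TH requires more evidence to adopt a cutoff than to keep it. The basic form of this device can still make order $\sqrt T$ reversals. The logarithmic rate comes from slowly relaxing the requirement for keeping a cutoff, so that borderline cutoffs are dropped while few candidates depend on them. Our results are theoretical, and all proofs are in the appendices.

## 2 Preliminary

**Problem setup.** Calibration data $\{(X_i,Y_i)\}_{i=1}^n$ are available in advance. At time $t$ we observe $X_{n+t}$ and a threshold $c_t$. Candidate $t$ is *null* if $Y_{n+t}\le c_t$, and test responses are never revealed. A procedure outputs $\mathcal R_t\subseteq[t]$ from the data seen so far and, possibly, independent randomness. We fix $q\in(0,1)$ and set
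$$
\mathrm{FDR}_t=\mathbb E\left[\frac{\#\{j\in\mathcal R_t: j\text{ is null}\}}{|\mathcal R_t|}\right],\qquad 0/0=0 .
$$
Throughout, $c$ and $C$ denote positive absolute constants.

**Conformal selection.** Fix a score $V(x,y)$ that is nondecreasing in $y$. For a predictor $\hat\mu$, two examples are $\mathtt{RES}$, $V=y-\hat\mu(x)$, and $\mathtt{CLIP}$, $V=1000\cdot\mathbf 1\{y>0\}-\hat\mu(x)$. With $V_i=V(X_i,Y_i)$ and $\hat V_{n+t}=V(X_{n+t},c_t)$, define
$$
p_t=\frac{U_t+\sum_{i=1}^n\phi_t(V_i)}{n+1},\qquad
\phi_t(v)=\mathbf 1\{v<\hat V_{n+t}\}+U_t\mathbf 1\{v=\hat V_{n+t}\}. \tag{1}
$$
The $p$-values are *randomized* if the $U_t$ are i.i.d. uniform and independent of the data, as in Liu et al. They are *unrandomized* if $U_t\equiv1$.

Let $N_t(u)=\#\{j\le t:p_j\le u\}$. Call $u\in[0,1]$ *$\alpha$-feasible* at time $t$ if $tu\le\alpha N_t(u)$. The BH set $\mathrm{CS}_t(\alpha)$ consists of the $j\le t$ whose $p$-value is at most the largest $\alpha$-feasible cutoff.

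We use two assumptions.

- **(E)** For all $j\le t$, the scores $V_1,\dots,V_n,V_{n+j}$ are exchangeable given $\{\hat V_{n+l}:l\le t,\ l\ne j\}$.
- **(S)** Given the calibration data, $\hat V_{n+1},\hat V_{n+2},\dots$ are i.i.d.

Both hold for i.i.d. data with a constant threshold, and (E) allows arbitrary predetermined thresholds. Under (S), the $p$-values are conditionally i.i.d. We denote their conditional distribution function by $G$.

**Reject-to-accept changes.** In the language of testing, a deselection turns a rejection into an acceptance.

**Definition 1.** The number of *reversals* at time $t$ is $D_t=|\mathcal R_{t-1}\setminus\mathcal R_t|$. The total up to time $T$ is $\mathrm{Rev}_T=\sum_{t=2}^T D_t$.

The Accept-to-Reject Changes (ARC) procedures are those with $\mathrm{Rev}_\infty=0$. OCS-ARC selects $j$ by time $t$ only if $p_j\le qt\gamma_j$, for fixed weights with $\sum_j\gamma_j\le1$. Since $p_j\ge U_j/(n+1)$, dominated convergence gives
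$$
\mathbb E|\mathcal R_t|/t\le\sum_{j\le t}\min\{1/t,\,(n+1)q\gamma_j\}\longrightarrow0 .
$$
Rerunning conformal selection avoids this decay, but it can be very unstable.

**Example 2.** If the $p$-values are $1,q/2,1,q/2,\dots$, then $\mathrm{CS}_t(q)$ has $t/2$ members at even times and none at odd times. Hence $\mathrm{Rev}_T\sim T^2/8$.

The next theorem describes the instability on stationary streams.

**Theorem 3.** *Let $\mathcal R_t=\mathrm{CS}_t(q)$.*

*(a) Under (S), $\mathbb E D_t\le33\sqrt t$, so $\mathbb E\,\mathrm{Rev}_T\le33\,T^{3/2}$.*

*(b) If $q\le1/2$, $T\ge C$ and $n\ge T/q$, there is an i.i.d. model with the $\mathtt{RES}$ score in which $\mathbb E\,\mathrm{Rev}_T\ge c\,T^{3/2}$.*

*(c) Assume (S), use randomized $p$-values, and condition on the calibration data. Suppose $u^*=\max\{u:u\le qG(u)\}$ is not an integer multiple of $1/(n+1)$. Put $\rho=G(u^*)$ and $\kappa=qG'(u^*)$. Then $\kappa<1$ and*
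$$
\mathbb E D_t\longrightarrow\rho(1-\rho)\,\frac{\kappa}{1-\kappa}.
$$

Appendix A gives the proof. By part (c), reversals can accumulate linearly even when the BH cutoff converges. We therefore look for the most stable procedure in the following class.

**Definition 4.** Let $\varepsilon\in(0,1]$ and $q'=q/(1+\varepsilon)$. An *$\varepsilon$-tracker* is a procedure such that, for every $t$, $\mathrm{FDR}_t\le q$ and $\mathcal R_t\supseteq\mathrm{CS}_t(q')$ almost surely.

In particular, a tracker has at least the power of offline conformal selection at level $q'$ at every timestep.

## 3 Method

OCS-TH has three steps.

1. **Calibration:** compute the $p$-value (1) of the new candidate.
2. **Updating:** maintain a set of active cutoffs, using a strict rule for entering it and a weaker rule for staying.
3. **Thresholding:** select every candidate whose $p$-value is at most the largest active cutoff.

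Define the *tapered margin*
$$
m(y)=\frac\varepsilon2\min\{1,(\varepsilon^2y)^{-1/4}\},\qquad m(0)=\frac\varepsilon2 ,
$$
and the sets
$$
\mathrm{Enter}_t=\Big\{u\in[0,1]:N_t(u)\ge(1+\varepsilon)\frac{tu}q\Big\},
$$
$$
\mathrm{Hold}_t=\Big\{u\in[0,1]:N_t(u)\ge\Big(1+m\Big(\frac{tu}q\Big)\Big)\frac{tu}q\Big\}.
$$
Both sets are closed and contain $0$.

> **Algorithm 1 (OCS-TH).** Set $A_0=\{0\}$. For $t=1,2,\dots$:
>
> 1. Compute $p_t$ from (1).
> 2. Set $A_t=\mathrm{Enter}_t\cup(A_{t-1}\cap\mathrm{Hold}_t)$ and $h_t=\max A_t$.
> 3. Output $\mathcal R_t=\{j\le t:p_j\le h_t\}$.

The algorithm needs neither a horizon nor a weight sequence. The set $A_t$ meets each gap between consecutive sorted $p$-values in an initial segment, so it can be stored as $O(t)$ intervals.

**Theoretical guarantee.** We first show that OCS-TH is a tracker. This does not require a stationary stream.

**Theorem 5.** *On every sequence of $p$-values, OCS-TH satisfies*
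$$
\mathrm{CS}_t(q')\subseteq\mathcal R_t\subseteq\mathrm{CS}_t(q)\qquad\text{and}\qquad \mathrm{Rev}_T\le5T/\varepsilon .
$$
*Under (E), it has $\mathrm{FDR}_t\le q$ for every $t$, with either kind of $p$-value and with ties allowed.*

The proof is in Appendix B. Our main result shows that on stationary streams the number of reversals is far smaller.

**Theorem 6.** *Assume (S) and condition on the calibration data. OCS-TH satisfies the following.*

*(a) For all $T\ge2$, $\ \mathbb E\,\mathrm{Rev}_T\le C\varepsilon^{-2}\log T$.*

*(b) With unrandomized $p$-values, $\ \mathbb E\,\mathrm{Rev}_\infty\le C\varepsilon^{-2}\log\big((n+1)/\varepsilon\big)$.*

*(c) If $q'G(u)>u$ for some $u>0$, then $\mathbb E\,\mathrm{Rev}_\infty<\infty$.*

The proof is in Appendix C. In cases (b) and (c), the selection sets are almost surely nested from some time on.

**Remark 7.** The taper cannot be omitted. Take $m\equiv0$, and let the $p$-values be $q/2$ or $1$ with equal probability. If $p_1=q/2$, the cutoff $q/2$ stays active until the first time $\sigma$ at which the simple random walk $2N_t(q/2)-t$ is negative. All $(\sigma-1)/2$ selections are then reversed. Since $\mathbb P(T/2<\sigma\le T)$ has order $T^{-1/2}$, we get $\mathbb E\,\mathrm{Rev}_T\ge c\sqrt T$ for large $T$.

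**Extension to multivariate responses.** Monotonicity of $V$ is used only to ensure that $V_{n+j}\le\hat V_{n+j}$ when $j$ is null. The regionally monotone scores of Bai et al. (2025) also have this property. Theorems 5 and 6 therefore hold unchanged for multivariate target regions.

## 4 Optimality

A general tracker may keep candidates outside $\mathrm{CS}_t(q)$ and may use information other than $p$-values. Neither freedom improves the worst-case order.

**Theorem 8.** *Let $q\le1/2$ and $\varepsilon\le1/8$. For each kind of $p$-value there is an i.i.d. model with the $\mathtt{CLIP}$ score such that, for all $n$ and $T$ large enough in terms of $q$ and $\varepsilon$, every procedure that is an $\varepsilon$-tracker in this model satisfies*
$$
\mathbb E\,\mathrm{Rev}_T\ge
\begin{cases}
c\,\varepsilon^{-2}\log T&\text{for randomized }p\text{-values},\\
c\,\varepsilon^{-2}\log\min(n,T)&\text{for unrandomized }p\text{-values}.
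\end{cases}
$$
*If also $\mathcal R_t\subseteq\mathrm{CS}_t(q)$ for all $t$, then for large $n$ the first bound holds as soon as $T\ge\varepsilon^{-C}$.*

The proof is in Appendix D. In the model used there, slightly more than a fraction $q$ of the candidates are null, and the predictor is uninformative. Offline selection picks up order $\varepsilon^{-2}$ new candidates whenever the stream doubles in length. FDR control forces a tracker to empty its selection occasionally, which reverses all of them.

**Remark 9.** For unrestricted trackers, our proof needs $\log T$ to be large as a function of $1/\varepsilon$, and we do not determine the optimum at shorter horizons. The theorem concerns containment of the offline selection. It does not rule out ARC procedures with good average power.

## 5 Related work

Conformal selection (Jin and Candès 2023) builds on multiple testing with conformal $p$-values (Bates et al. 2023). The ARC framework and online BH are due to Fischer, Xu and Ramdas (2024), following Fisher (2022). Liu et al. (2025) combined these two lines of work. Later papers improve ARC procedures based on e-values (Xu, Fischer and Ramdas 2026), treat hierarchical streams (Sun et al. 2026), and quantify the power lost to decaying thresholds (Hao et al. 2026). The online procedures in these papers never reverse a selection.

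The instability of BH has been studied through the variability of its rejection count (Gordon et al. 2007; Zrnic et al. 2020). Reversals were observed empirically by Liou, Hornburg and Robertson (2022) and by Liu et al. We know of no earlier bounds on their number, for BH or for FDR procedures in general. Limiting changes to a maintained solution is a familiar goal in online algorithms (e.g., Lattanzi and Vassilvitskii 2017), and two-threshold switching goes back to Schmitt (1938).

Our proofs use several known tools. Appendix B adapts the self-consistency argument of Blanchard and Roquain (2008) and the positive-dependence argument of Bates et al. and Jin and Candès. We also use the reverse martingale of Storey, Taylor and Siegmund (2004), the null distribution of the BH count (Finner and Roters 2002), and the standard Cauchy–Schwarz bound on the influences of a monotone function (O'Donnell 2014).

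## 6 Conclusion

Keeping up with offline conformal selection, at a level smaller by the factor $1+\varepsilon$, takes $\Theta(\varepsilon^{-2}\log T)$ expected reversals in the worst case over i.i.d. streams. OCS-TH attains this order with finite-sample FDR control, whereas rerunning the offline method can take order $T^{3/2}$. For drifting thresholds we have proved only the upper bound $5T/\varepsilon$, and the optimal order remains open.

---

**Conventions for the appendices.** Under (S), we condition on the calibration data and write $p_t=G^{-1}(W_t)$ with $W_t$ i.i.d. uniform. Then $N_t(u)=M_t(G(u))$, where $M_t(x)=\#\{j\le t:W_j\le x\}$. We use three standard facts.

- $M_t(x)/t$ is a reverse martingale in $t$, with respect to the exchangeable filtration.
- $M_t(x)/x$ is a martingale as $x$ decreases.
- The DKW inequality (Massart 1990) states that $\mathbb P(\sup_x|M_t(x)/t-x|>z)\le2e^{-2tz^2}$.

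## Appendix A. Proof of Theorem 3

Let $k=|\mathrm{CS}_{t-1}(q)|$. Let $k_0$ and $k_1$ be the sizes of $\mathrm{CS}_t(q)$ when $p_t$ is replaced by $0$ and by $1$, respectively. Put $\theta=G(qk_0/t)$. These quantities depend only on $W_1,\dots,W_{t-1}$.

The BH critical values decrease with $t$, so $k_1\le k$. Also $(k+1)/t\ge k/(t-1)$, so $k_0\ge k+1$. If $W_t\le\theta$, the new set has size $k_0$ and contains the old one. Otherwise it consists of the $k_1$ smallest old $p$-values. Hence
$$
\mathbb ED_t=\mathbb E[(1-\theta)(k-k_1)]. \tag{2}
$$

**(a)** Let $f(r)=(r/t)^{1/4}$, $\Psi(x)=x^{3/4}(1-x)$ and $\psi=\Psi'$. Then $\int_0^1\psi=0$ and $\int_0^1\psi^2=3/5$. Integrating over $W_t$, and then using symmetry and Cauchy–Schwarz, gives
$$
t\,\mathbb E\big[(f(k_0)-f(k_1))\Psi(\theta)\big]
=\mathbb E\Big[f(|\mathrm{CS}_t(q)|)\sum_{j\le t}\psi(W_j)\Big]\le\sqrt t .
$$
By concavity, $f(k_0)-f(k_1)\ge(k_0-k_1)(t/k_0)^{3/4}/(4t)$. Therefore
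$$
\mathbb E\big[(k_0-k_1)(1-\theta)(t\theta/k_0)^{3/4}\big]\le4\sqrt t .
$$
So the event $\{t\theta\ge k_0/16\}$ contributes at most $32\sqrt t$ to (2).

On the complement, if $k_0=r$, then $r-1$ of the earlier $W_j$ lie below $r/(16t)$. This has probability at most $(r/16)^{r-1}/(r-1)!\le16(e/16)^r$. The remaining contribution is thus at most $\sum_{r\ge1}16(r-1)(e/16)^r<1$.

**(b)** Let $X$ be a fair bit, $\hat\mu(0)=-2$, $\hat\mu(1)=-q/2$ and $c_t=0$. Let $Y=\hat\mu(X)+\xi$, with $\xi$ uniform on $[0,1]$ and independent of $X$.

A candidate with $X=0$ has $p\ge n/(n+1)>q$ and is never selected. A candidate with $X=1$ has $p\in[q\zeta,\ q\zeta+1/(n+1)]$, where $q(n+1)\zeta\sim\mathrm{Bin}(n,q/2)$ is determined by the calibration data. Since $n\ge T/q$, we have $\mathbb E(\zeta-1/2)^2\le1/T$. Condition on a calibration set with $|\zeta-1/2|\le2/\sqrt T$, an event of probability at least $3/4$. For large $T$, this gives $\zeta>1/3$.

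For $T/2\le t\le T-6$, consider the event that exactly $\lceil t\zeta\rceil+1$ of the first $t$ candidates have $X=1$ and the next six have $X=0$. By Stirling's formula it has probability at least $c/\sqrt T$. On this event, all candidates with $X=1$ are selected at time $t$, because $t/(q(n+1))\le1$. None is selected at time $t+6$, because $\lceil t\zeta\rceil+1<(t+6)\zeta$. Thus $\mathbb E\sum_{i=1}^6D_{t+i}\ge c\sqrt T$. Summing over $t$ counts each term at most six times, which proves (b).

**(c)** For randomized $p$-values, $G$ is continuous and linear between multiples of $1/(n+1)$. Near $u^*$ we therefore have $G(u)=\rho(1-\kappa)+\kappa u/q$, with $u^*=q\rho>0$. Maximality of $u^*$ gives $\kappa<1$.

For small $\delta>0$, we have $qG(u^*-\delta)>u^*-\delta$ and $\sup_{u\ge u^*+\delta}(qG(u)-u)<0$. By DKW, the cutoffs $\tau=qk/(t-1)$, $\tau_1=qk_1/t$ and $qk_0/t$ all lie within $\delta$ of $u^*$, except with probability exponentially small in $t$.

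Both $\tau$ and $\tau_1$ are stopping times for $N_{t-1}(u)/G(u)$ as $u$ decreases. Truncating them at $u^*-\delta$ and applying optional stopping gives
$$
o(1)=\mathbb E\left[\frac k{G(\tau)}-\frac{k_1}{G(\tau_1)}\right]
=\mathbb E\left[\frac{\rho(1-\kappa)(k-k_1)-\kappa\,kk_1/(t(t-1))}{G(\tau)G(\tau_1)}\right],
$$
where the expectations are restricted to the event above. Since $k\ge k_1$, letting $t\to\infty$ and then $\delta\to0$ yields $\mathbb E(k-k_1)\to\rho\kappa/(1-\kappa)$. On the same event $|\theta-\rho|\le\delta/q$, so (2) completes the proof. ∎

## Appendix B. Proof of Theorem 5

**Containment.** We have $\mathrm{Enter}_t\subseteq A_t\subseteq\mathrm{Hold}_t$. The first set consists of the $q'$-feasible cutoffs, and every point of the last is $q$-feasible. This proves both inclusions. It also gives $|\mathcal R_t|\ge th_t/q$.

**Reversals on any sequence.** If $h_a>h_{a-1}$, then $h_a\in\mathrm{Enter}_a$. Counts never decrease, $m\le\varepsilon/2$, and $(1+\varepsilon)/(1+\varepsilon/2)\ge1+\varepsilon/3$. So the cutoff $h_a$ stays active through time $(1+\varepsilon/3)a$.

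A candidate reversed at times $t_1<t_2$ must be reselected by such an increase at some $a\in(t_1,t_2)$. Hence
$$
t_2>(1+\varepsilon/3)\,t_1. \tag{3}
$$
Since $\log(1+\varepsilon/3)\ge\varepsilon/4$, candidate $j$ is reversed at most $1+(4/\varepsilon)\log(T/j)$ times by time $T$. The bound follows from $\sum_{j\le T}\log(T/j)\le T$.

**FDR control.** For a nonincreasing $g:(0,1]\to[0,1]$, put $g^\circ=\sup\{u:u\le g(u)\}$, with $\sup\emptyset=0$. If $u\le g(u)$ and $u'\le g(u')$, then $u'\le g(u)$, whichever of $u,u'$ is larger. So $u\le g(u)$ implies $u\le g^\circ\le g(u)$, and
$$
\frac{\mathbf 1\{u\le g(u)\}}{g(u)}\le\frac{\mathbf 1\{u\le g^\circ\}}{g^\circ}. \tag{4}
$$
In particular, the left side integrates to at most one.

Lowering any $p$-value enlarges every Enter and Hold set, and by induction every $A_t$. So $h_t$ is nonincreasing in each $p$-value. Fix $j\le t$ and apply (4) to $h_t$ as a function of $p_j$. This produces a cutoff $h^\circ$ that depends only on $(p_l)_{l\ne j}$ and is nonincreasing in each of them.

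Let $p_j^*$ be the randomized $p$-value (1) with $V_{n+j}$ in place of $\hat V_{n+j}$. Use the same $U_j$ in the randomized case and a fresh uniform variable otherwise. If $j$ is null, then $V_{n+j}\le\hat V_{n+j}$, so $p_j^*\le p_j$. Therefore
$$
\frac{\mathbf 1\{j\text{ null},\ j\in\mathcal R_t\}}{|\mathcal R_t|}
\le\frac qt\cdot\frac{\mathbf 1\{j\text{ null},\ p_j\le h_t\}}{h_t}
\le\frac qt\cdot\frac{\mathbf 1\{p_j^*\le h^\circ\}}{h^\circ}. \tag{5}
$$

Condition on the multiset $\mathcal V=\{V_1,\dots,V_n,V_{n+j}\}$ and on $(\hat V_{n+l},U_l)$ for $l\le t$, $l\ne j$. By (E), $p_j^*$ is uniform, and $V_{n+j}$ is the $\lceil(n+1)p_j^*\rceil$-th smallest element of $\mathcal V$. For $l\ne j$,
$$
(n+1)p_l=U_l+\sum_{v\in\mathcal V}\phi_l(v)-\phi_l(V_{n+j}).
$$
Since $\phi_l$ is nonincreasing, $p_l$ is a nondecreasing function of $p_j^*$. Thus $h^\circ$ is a nonincreasing function of $p_j^*$. By (4), the right side of (5) has expectation at most $q/t$. Summing over $j$ finishes the proof. ∎

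## Appendix C. Proof of Theorem 6

Fix an integer $s\ge1$. We show that the block of times $(s,2s]$ contains at most $C\varepsilon^{-2}$ reversals in expectation.

**Lemma 10.** *Let $w(\lambda)=\varepsilon^{-1}\max\{1,(\varepsilon^2\lambda)^{5/8}\}$ and*
$$
Z=\sup_{r\ge s/2}\ \sup_{0<x\le1}\frac{s\,|M_r(x)/r-x|}{w(sx)} .
$$
*Then $\|Z\|_{16}\le C$.*

*Proof.* The inner supremum is a reverse submartingale in $r$. By Doob's inequality, it suffices to bound its norm at $r=\lceil s/2\rceil$.

Fix $b\in(0,1]$. For $x\le b$,
$$
|M_r(x)-rx|\le|M_r(x)-M_r(b)x/b|+|M_r(b)-rb| .
$$
Given $M_r(b)$, the points in $[0,b]$ are i.i.d. uniform. Applying DKW to the first term and binomial moment bounds to the second gives
$$
\Big\|\sup_{x\le b}|M_r(x)-rx|\Big\|_{16}\le C\sqrt{1+rb}.
$$
For $b_i=\min\{1,2^i/(\varepsilon^2s)\}$, the right side is at most $C2^{i/2}/\varepsilon$. We have $w(sx)=1/\varepsilon$ for $x\le b_0$, and $w(sx)\ge2^{5(i-1)/8}/\varepsilon$ for $x\in(b_{i-1},b_i]$. As $s/r\le2$, the required norm is at most $C\sum_{i\ge0}2^{-i/8}$. ∎

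Put $\Lambda=\max\{4,(100Z)^8\}$ and $\bar x=\min\{1,\Lambda/(\varepsilon^2s)\}$.

**Step 1: only cutoffs with few candidates below them become inactive.** We claim that
$$
t\in(s,2s],\quad v\in A_{t-1}\setminus A_t\quad\Longrightarrow\quad G(v)\le\bar x. \tag{6}
$$
Write $x=G(v)$, $z=\varepsilon^2sx$, $y=tv/q$ and $F_r=N_r(v)/r$. Suppose that $z>\Lambda$. Then for every $r\ge s/2$,
$$
|F_r-x|\le Z\varepsilon z^{-3/8}x\le0.01\,\varepsilon z^{-1/4}x . \tag{7}
$$
Since $v\notin\mathrm{Hold}_t$, we have $F_t<(1+m(y))v/q$. With (7), this gives $v/q>x/2$. Since $v\in\mathrm{Hold}_{t-1}$, we also have $v/q\le F_{t-1}\le1.01x$. Consequently $2\le z/2\le\varepsilon^2y\le3z$, and so
$$
m(y/2)=2^{1/4}m(y),\qquad m(y)\ge\tfrac\varepsilon2(3z)^{-1/4}.
$$

Let $r_0=\lfloor t/2\rfloor\ge s/2$. Because $v\in A_{t-1}$, one of two cases holds.

- $v\in\mathrm{Enter}_r$ for some $r\in(r_0,t)$. Then $F_r\ge(1+\varepsilon)v/q\ge(1+2m(y))v/q$.
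- $v\in A_{r_0}\subseteq\mathrm{Hold}_{r_0}$. Then $F_{r_0}\ge(1+m(y/2))v/q$.

In both cases, some $r\ge s/2$ satisfies
$$
F_r-F_t>(2^{1/4}-1)\,m(y)\,\frac vq
\ge\frac{2^{1/4}-1}{4\cdot3^{1/4}}\,\varepsilon z^{-1/4}x>0.03\,\varepsilon z^{-1/4}x .
$$
This contradicts (7) and proves (6).

Set $\Gamma=2Z\Lambda^{5/8}$. By the definition of $Z$,
$$
|M_r(x)-rx|\le\Gamma/\varepsilon\qquad\text{for } s\le r\le2s,\ x\le\bar x. \tag{8}
$$
A reversal at time $t$ requires $h_{t-1}\in A_{t-1}\setminus A_t$. By (6), every candidate $j$ reversed in the block has $W_j\le\bar x$. The number of such candidates is at most
$$
K:=M_{2s}(\bar x)\le(2\Lambda+\Gamma)/\varepsilon^2 .
$$
Lemma 10 gives $\mathbb E\Gamma\le C$ and $\mathbb EK^2\le C\varepsilon^{-4}$.

**Step 2: charging repeated reversals.** Call $a\in(s,2s)$ a *rise* if $h_a>h_{a-1}$. For a rise $a$, let $k_a=N_a(h_a)$. Let $b_a$ be the first time after $a$ at which $h$ changes, capped at $2s$. The intervals $(a,b_a]$ are disjoint, so
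$$
\sum_{\text{rises }a}\frac{b_a-a}a\le1. \tag{9}
$$
Say that the rise *fails* if $h_{b_a}<h_a$.

Suppose candidate $j$ has consecutive reversals $t_1<t_2$ in the block. Let $a$ be the last rise before $t_2$, so that $a>t_1>j$. The cutoff is nonincreasing on $[a,t_2]$, and $h_{t_2}<p_j\le h_a$. Thus $a$ fails, and $j$ is among the $k_a$ candidates selected at time $a$. A given pair $(j,a)$ arises at most once, because $j$ cannot be reselected without another rise. Hence
$$
\sum_{s<t\le2s}D_t\le K+\sum_{\text{failed rises }a}k_a . \tag{10}
$$

**Step 3: the cost of failed rises.** For a rise $a$, abbreviate $v=h_a$, $k=k_a$ and $b=b_a$. Since $v\in\mathrm{Enter}_a$, we have $k\ge(1+\varepsilon)av/q>0$. Define
$$
x=\min\{G(v),k/a\},\qquad S_a=\sum_{t=a+1}^{b}\big(\mathbf 1\{W_t\le x\}-x\big).
$$
The time $b$ is a bounded stopping time for the filtration $(\mathcal F_t)$ of the $W_t$. Wald's second identity gives
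$$
\mathbb E[S_a^2/k\mid\mathcal F_a]=\frac{x(1-x)}k\,\mathbb E[b-a\mid\mathcal F_a]\le\mathbb E\Big[\frac{b-a}a\,\Big|\,\mathcal F_a\Big]. \tag{11}
$$

If the rise fails, then $v\notin\mathrm{Hold}_b$, so
$$
N_b(v)<\frac{1+\varepsilon/2}{1+\varepsilon}\cdot\frac{kb}a\le\Big(1-\frac\varepsilon4\Big)\frac{kb}a\le\frac{kb}a-\frac{\varepsilon k}4 .
$$
On the other hand, $N_b(v)\ge k+(b-a)x+S_a$. Moreover $G(v)\le\bar x$ by (6), so (8) gives $k-ax=(k-aG(v))^+\le\Gamma/\varepsilon$. Combining these three facts,
$$
\frac{\varepsilon k}4\le\frac{b-a}a\cdot\frac\Gamma\varepsilon+|S_a| .
$$
Using $|S_a|\le\varepsilon k/8+2S_a^2/(\varepsilon k)$, we obtain
$$
k\le\frac{8\Gamma}{\varepsilon^2}\cdot\frac{b-a}a+\frac{16}{\varepsilon^2}\cdot\frac{S_a^2}k .
$$
Sum over failed rises, and extend the sums on the right to all rises. By (9), (10) and (11),
$$
\mathbb E\sum_{s<t\le2s}D_t\le\mathbb EK+\frac{8\,\mathbb E\Gamma+16}{\varepsilon^2}\le\frac C{\varepsilon^2}. \tag{12}
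$$
Summing (12) over the $\lceil\log_2T\rceil$ blocks $s=1,2,4,\dots$ proves (a).

**Step 4: infinite streams.** By (3), each candidate is reversed at most $4/\varepsilon$ times in a block. So a block contains at most $4K/\varepsilon$ reversals. If one of them occurs at a time $t$ with $h_{t-1}\ge u>0$, then (6) and feasibility give $K\ge N_{t-1}(h_{t-1})\ge su$. Moreover,
$$
\frac4\varepsilon\,\mathbb E\big[K\mathbf 1\{K\ge su\}\big]\le\frac{4\,\mathbb EK^2}{\varepsilon su}\le\frac C{\varepsilon^5su}. \tag{13}
$$

For unrandomized $p$-values, every reversal has $h_{t-1}\ge u:=1/(n+1)$. By (13), the dyadic blocks with $s\ge(n+1)\varepsilon^{-3}$ contribute at most $C\varepsilon^{-2}$ in total. Applying (12) to the earlier blocks proves (b).

If $q'G(u)>u$, then $u\in\mathrm{Enter}_r$ for all $r\in[s,2s]$, except with probability exponentially small in $s$. A block never contains more than $2s^2$ reversals. Together with (13), this gives a bound that is summable over dyadic $s$, which proves (c). ∎

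## Appendix D. Proof of Theorem 8

**Lemma 11.** *Let $B$ be the BH set at level $\kappa=1-\delta\in[1/2,1)$ for $L$ independent uniform variables. Then:*

*(i) $\mathbb P(B=\emptyset)=\delta$.*

*(ii) $\mathbb P(|B|\ge k)\le e^{-\delta^2k/2}$ for $k\ge1$, and hence $\mathbb E|B|\le2\delta^{-2}$.*

*(iii) $\mathbb E|B|\ge c\,\delta^{-2}$ if $L\ge2\delta^{-2}$.*

*Proof.* Part (i) is the identity of Simes (1986).

For (ii), the event $|B|\ge k$ implies $M_L(u)/u\ge L/\kappa$ for some $u\ge u_0=\kappa k/L$. Apply Doob's inequality to $\exp(\lambda u_0M_L(u)/u)$ with $\lambda=-\log\kappa$. This bounds the probability by $\exp(k(\log\kappa+1-\kappa))\le e^{-\delta^2k/2}$.

For (iii), let $k<L$. The event $|B|=k$ means that exactly $k$ points lie below $\kappa k/L$ and that the others trigger no further rejection. Rescale those other points to $[0,1]$ and apply (i) at level $\kappa(L-k)/(L-\kappa k)$. This recovers the known formula
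$$
\mathbb P(|B|=k)=\frac{\delta}{1-\kappa k/L}\ \mathbb P\big(\mathrm{Bin}(L,\kappa k/L)=k\big).
$$
For $1\le k\le\delta^{-2}\le L/2$, the Bernoulli divergence satisfies
$$
L\cdot\mathrm{KL}\Big(\frac kL\,\Big\|\,\frac{\kappa k}L\Big)\le\frac{k\delta^2}{\kappa(1-\kappa k/L)}\le4 .
$$
By Stirling's formula, the binomial probability is then at least $c/\sqrt k$. So $\mathbb E|B|\ge c\delta\sum_{k\le\delta^{-2}}\sqrt k\ge c\,\delta^{-2}$. ∎

**The model.** Let $c_t=0$. Each point is null with probability $\ell=q(1+\varepsilon)$, independently of its features. Every procedure then has $\mathrm{FDR}_t=\ell\,\mathbb P(\mathcal R_t\ne\emptyset)$. So FDR control forces
$$
\mathbb P(\mathcal R_t=\emptyset)\ge\frac{\varepsilon}{1+\varepsilon}\qquad\text{for all }t. \tag{14}
$$

We choose the features so that, for large $n$, there are i.i.d. uniform variables $W_t$, a horizon $T_0$ and an event $\mathcal E$ with
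$$
\mathbb P(\mathcal E)\ge1-\varepsilon/4,\qquad p_t\le\ell(1+\varepsilon)W_t\ \text{ on }\mathcal E\text{ for all }t\le T_0. \tag{15}
$$

- *Randomized case.* Take $\hat\mu\equiv0$, $W_t=U_t$ and $T_0=T$. Then $p_t=\hat\pi W_t$, where $(n+1)\hat\pi-1\sim\mathrm{Bin}(n,\ell)$. Let $\mathcal E=\{|\hat\pi/\ell-1|\le\varepsilon/4\}$.
- *Unrandomized case.* Take $X$ uniform on $[0,1]$, $\hat\mu(x)=-x$, $W_t=X_{n+t}$ and $T_0=\min\{T,n^{1/5}\}$. Then $(n+1)p_t=1+\#\{i\le n:Y_i\le0,\ X_i\le W_t\}$. Let $\mathcal E$ be the event that $|p_t-\ell W_t|\le\varepsilon\ell n^{-1/4}$ and $W_t\ge n^{-1/4}$ for all $t\le T_0$. By DKW and a union bound, $\mathbb P(\mathcal E)\to1$ as $n\to\infty$.

**Forced selections.** Put $d=\lceil\log_2(1/\varepsilon)\rceil$ and $I=\lfloor\log_2T_0\rfloor$. For $d\le i\le I$, let $B_i$ be the BH set at level $1-4\varepsilon$ computed from $\{W_j:2^{i-d}<j\le2^i\}$. Sets whose indices differ by at least $d$ use disjoint variables.

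Let $t=2^i$, let $u$ be the cutoff of $B_i$, and put $u'=\ell(1+\varepsilon)u\le1$. The window contains at least $(1-\varepsilon)t$ points. On $\mathcal E$, (15) therefore gives
$$
N_t(u')\ge|B_i|\ge\frac{(1-\varepsilon)tu}{1-4\varepsilon}\ge(1+\varepsilon)^3tu=\frac{tu'}{q'} .
$$
So $u'$ is $q'$-feasible, and
$$
B_i\subseteq\mathrm{CS}_{2^i}(q')\subseteq\mathcal R_{2^i}\qquad\text{on }\mathcal E. \tag{16}
$$

On $\mathcal E$, the number of distinct candidates selected by time $2^{I/2}$ is thus at least
$$
Q=\sum_{i=2d}^{\lfloor I/2\rfloor}\big|B_i\cap(2^{i-1},2^i]\big| .
$$
By symmetry, each summand has mean at least $\mathbb E|B_i|/2$. For $I\ge8d$, Lemma 11(iii) gives $\mathbb EQ\ge c_1\varepsilon^{-2}I$, with $c_1>0$ absolute. By Lemma 11(ii) and independence at distance $d$, we have $\operatorname{Var}Q\le C_\varepsilon I$, where $C_\varepsilon$ depends only on $\varepsilon$. For large $I$, Chebyshev's inequality yields
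$$
\mathbb P\big(Q<c_1\varepsilon^{-2}I/2\big)\le1/160. \tag{17}
$$

**Forced emptying.** Let $J=\lceil1/\varepsilon\rceil$ and assume $I>2dJ$. Define
$$
H=\mathbf 1_{\mathcal E}\sum_{l=0}^{J-1}\mathbf 1\{\mathcal R_{2^{I-ld}}=\emptyset\}.
$$
All times in this sum lie in $(2^{I/2},T]$. By (14) and (15), $\mathbb EH\ge J\varepsilon/2$.

By (16), $H\le\sum_{l<J}\mathbf 1\{B_{I-ld}=\emptyset\}$, and by Lemma 11(i) this sum is $\mathrm{Bin}(J,4\varepsilon)$. Hence $\mathbb EH^2\le4J\varepsilon+16J^2\varepsilon^2\le20J^2\varepsilon^2$. The second moment inequality gives
$$
\mathbb P(H>0)\ge\frac{(\mathbb EH)^2}{\mathbb EH^2}\ge\frac1{80}.
$$
When $H>0$, every candidate counted by $Q$ is selected and later deselected. Together with (17),
$$
\mathbb E\,\mathrm{Rev}_T\ge\frac1{160}\cdot\frac{c_1I}{2\varepsilon^2}.
$$
This proves both displayed bounds of the theorem.

**Trackers contained in $\mathrm{CS}_t(q)$.** In the randomized case, $\mathcal E$ is independent of the $W_t$, and $\hat\pi\ge q(1+\varepsilon/2)$ on $\mathcal E$. On this event $\mathcal R_T$ is contained in the BH set of $W_1,\dots,W_T$ at level $1/(1+\varepsilon/2)$. By Lemma 11(ii), that set has mean size at most $18\varepsilon^{-2}$. Since $\mathrm{Rev}_T\ge Q-|\mathcal R_T|$ on $\mathcal E$, for $I\ge8d$ we get
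$$
\mathbb E\,\mathrm{Rev}_T\ge\mathbb P(\mathcal E)\,(c_1I-18)\,\varepsilon^{-2}.
$$
This is at least $c\,\varepsilon^{-2}\log T$ once $T\ge\varepsilon^{-C}$. ∎
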